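# Super-Resolution of Random Lattice Images: the Exact Noise Exponent in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Point sources with standard Gaussian amplitudes occupy the sites of $\mathbf Z^d$, $d\ge2$, independently with probability $p$. Their Fourier transform is observed, in white Gaussian noise of level $\epsilon$, only on a symmetric convex aperture lying strictly inside the Nyquist cube. The support is unknown and obeys no separation or clustering condition.

We show that the least mean-square error per site is governed by two numbers: the normalized volume $V$ of the aperture and its normalized lattice width $\delta$. If $p>V$, the error is at least $p-V$. If $p<V$, it is $\epsilon^{\min(\theta,2)+o(1)}$ as $\epsilon\to0$, where $\theta$ solves an explicit equation involving only $p$ and $\delta$. When $\theta>2$ the error has exact order $\epsilon^2$.

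For a spherical aperture in three or more dimensions, recovery is therefore stable at every density $p<V$, whatever the super-resolution factor. For a small circular aperture in the plane, stability ends at $p\sim V/\pi$. The reason is that, at the exponential scale, the ill-conditioning of a random support comes from its straight lines. The results concern the optimal estimator, and no efficient algorithm is claimed.

**Key Words and Phrases.** Super-resolution. Diffraction-limited imaging. Phase transition. Landau density. Lattice width. Interpolation. Entire functions of exponential type.

## 1 Introduction

Let $S$ be a random subset of $\mathbf Z^d$ which contains each site independently with probability $p\in(0,1)$. Let $\mu=(\mu_y)$ vanish off $S$ and have independent standard normal entries on $S$. This is a simple model of a star field, or of a medium containing point scatterers.

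An *aperture* is a nonempty open convex set $B=-B$ whose closure lies in $(-\pi,\pi)^d$. Let $\Pi$ be the orthogonal projection of $l_2(\mathbf Z^d)$ onto the sequences whose Fourier series vanish off $B$. We observe

$$Y=\Pi(\mu+\epsilon\xi), \tag{1}$$

where $\xi$ is standard white Gaussian noise, independent of $\mu$. The convolution in (1) converges in mean square. The difficulty of recovery is measured by

$$R(\epsilon)=\inf_{\tilde\mu}E\,(\tilde\mu_0(Y)-\mu_0)^2 .$$

Adapting the definition of Donoho [10], we call recovery *stable* if $R(\epsilon)\le C\epsilon^2$. The constant may depend on $p$ and $B$.

Two features of the aperture will matter:

$$V=\frac{\mathrm{vol}(B)}{(2\pi)^d},\qquad \delta=\frac1\pi\,\min_{u\in\mathbf Z^d\setminus\{0\}}\ \sup_{\omega\in B}u\cdot\omega .$$

Thus $2\pi\delta$ is the lattice width of $B$. For a ball, $\pi\delta$ is the radius and $1/\delta$ is the super-resolution factor.

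For $d\ge2$ we have $V<\delta<1$. Indeed, for a minimizing $u$, the open subset of the torus on which $u\cdot\omega\in(-\pi\delta,\pi\delta)$ modulo $2\pi$ has normalized measure $\delta$. It contains $B$ and also meets the boundary of the cube.

### 1.1 The counting threshold $p<V$

The data supply $V$ numbers per site, and the object has $p$ amplitudes per site. So $p\le V$ should be necessary, as in Landau's density theorem [18]. When the measurements are independent Gaussian projections, Wu and Verdú [27] showed that this count also gives the threshold for stability. Donoho, Maleki and Montanari [11] described the corresponding transition for $l_1$ penalization.

A diffraction-limited instrument is much less favorable. Every finite pattern occurs somewhere in $S$, and some patterns amplify noise exponentially in their diameter. It is not evident that recovery from (1) is stable at any positive density.

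### 1.2 Earlier work

Donoho [10] proved stability on the line for supports of bounded Rayleigh index and sufficiently low uniform density. His stability coefficient grows like a power of the super-resolution factor, and the power increases with the index.

Later theory has kept a hypothesis of this kind. Some authors assume a minimum separation [4, 21, 5]. Others bound the number of sources, or the number in a cluster [8, 2, 19, 22]. Kunis and Nagel [17] showed that in several dimensions the shape of a cluster matters as well. Wen, Lu, Jiang and Chui [26] found the Bayes risk for a fixed number of close sources with random phases.

In one dimension, Shah and Urschel [24] obtained exponential rates of ill-conditioning from logarithmic potentials, and Tucci and Whiting [25] studied square Vandermonde matrices with random nodes.

None of these results covers (1), where the support has positive density and infinite Rayleigh index.

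### 1.3 Results

Put $\Lambda(t)=\log(1-p+pe^t)$ and

$$D(\beta)=\frac2\pi\int_0^\infty\frac{\Lambda'(\beta s)}{\cosh s}\,ds=\frac2\pi\int_0^\infty\frac{pe^{\beta s}}{1-p+pe^{\beta s}}\,\frac{ds}{\cosh s}.$$

This function increases strictly and continuously from $D(0)=p$ to $D(\infty)=1$. For $p<\delta<1$, define $\theta=\theta(p,\delta)$ by

$$D(\theta)=\delta. \tag{2}$$

**Theorem 1** *Let $d\ge2$, and consider the model (1).*

*a. If $p>V$, then $R(\epsilon)\ge p-V$ for every $\epsilon>0$.*

*b. If $p<V$ and $\theta\le2$, then $R(\epsilon)=\epsilon^{\theta+o(1)}$ as $\epsilon\to0$.*

*c. If $p<V$ and $\theta>2$, then $p\epsilon^2/2\le R(\epsilon)\le C\epsilon^2$ for $0<\epsilon\le1$.*

The condition $\theta>2$ is equivalent to $\delta>\delta_*(p)$, where

$$\delta_*(p)=D(2)=\frac{\frac4\pi\sqrt{p(1-p)}\,\arccos\sqrt p\;-\;p}{1-2p}. \tag{3}$$

The singularity at $p=1/2$ is removable, and $\delta_*(p)\sim2\sqrt p$ as $p\to0$.

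**Corollary 1** *Let $B$ be the ball of radius $\pi\delta$, $0<\delta<1$.*

*a. If $d\ge3$, recovery is stable for every $p<V$.*

*b. If $d=2$, the supremum of the densities at which recovery is stable is $(1/\pi+o(1))V$ as $\delta\to0$.*

Behind Theorem 1 lies a statement about interpolation. For $0<s\le1$, let $PW_s$ be the space of real sequences in $l_2(\mathbf Z^d)$ with spectrum in $sB$. For $T\subset\mathbf Z^d$ put

$$A_s(T;x)=\inf\{\|G\|_2:\ G\in PW_s,\ G(x)=1,\ G=0\text{ on }T\setminus\{x\}\}.$$

This is the noise amplification at $x$ for an observer who knows that the support lies in $T\cup\{x\}$. It increases with $T$ and decreases with $s$.

**Theorem 2** *Let $d\ge2$ and $p<V$. Then $E\,A_1(S;0)^\beta<\infty$ for $0<\beta<\theta$, and*

$$\Pr\{A_1(S;0)\ge t\}=t^{-\theta+o(1)}\qquad(t\to\infty).$$

These results are proved in section 7, from the material of sections 2 through 6.

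### 1.4 Interpretation

The volume of the aperture decides whether the error tends to zero, and the lattice width decides how fast. The dimension does not appear in (2). Since $V<\delta$, the exponent stays bounded away from zero as $p$ rises to $V$, and then drops abruptly to zero.

A heuristic explanation is as follows. A solid clump of diameter $L$ amplifies noise by $e^{O(L)}$ but has probability $e^{-cL^d}$, so it is too rare to matter. A dangerous pattern must achieve exponential amplification with about $L$ points. We shall see that so few lattice points can be separated from one another by polynomials of degree much less than $L$, unless many of them are collinear. The resolution of a random image is thus limited by chance alignments of sources, along the lattice direction in which the aperture is narrowest.

## 2 Lines and Thin Sets

We write $|y|$ for the maximum norm and $\|y\|$ for the Euclidean norm. Let $Q(x,L)=\{y\in\mathbf Z^d:|y-x|\le L\}$ and $Q_L=Q(0,L)$. Constants $c,C$ and terms $o(L)$ are nonrandom, and may depend on all parameters held fixed.

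The four lemmas of this section are proved in section 8. The first two concern a single line. In them $0<p<\delta<1$, and $S$ is the Bernoulli subset of $\mathbf Z$ of density $p$.

**Definition 1** *For finite $T\subset\mathbf Z$, let $a_\delta(T)$ be the least supremum norm on $\mathbf R$ of a real entire function, of exponential type at most $\pi\delta$, which equals $1$ at $0$ and vanishes on $T\setminus\{0\}$.*

**Lemma 1** *If $0<\beta<\theta(p,\delta)$, then $E\,a_\delta(S\cap[-L,L])^\beta\le e^{o(L)}$.*

**Lemma 2** *As $t\to\infty$, the following has probability at least $t^{-\theta+o(1)}$. There is a real sequence $v$, supported on at most $C\log t$ points of $S$, with $v_0=1=\max|v_j|$ and*

$$\Big|\sum_j v_je^{-ij\omega}\Big|\le1/t\qquad(|\omega|\le\pi\delta).$$

The other two lemmas concern sets which meet lines sparsely.

**Definition 2** *The **cost** of $T\subset\mathbf Z^d$ at $x\in\mathbf Z^d$, written $\mathrm{cost}(T;x)$, is the least integer $k\ge1$ for which there is a real polynomial $P$ with*

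$$P(x)=1,\qquad P=0\text{ on }T\setminus\{x\},\qquad |P(z)|\le(2+|z-x|)^k\quad(z\in\mathbf Z^d).$$

Multiplying polynomials shows that cost is subadditive in $T$. A single point has cost 1, by an affine function of one coordinate.

A line $\ell$ through two points of $Q_L$ has cost at most $C\log L$ at any lattice point $x\notin\ell$. To see this, take $P(z)=\mathrm{dist}(z,\ell)^2/\mathrm{dist}(x,\ell)^2$. The distance from $x$ to $\ell$ is at least $1/\|u\|$, where $u$ is the primitive direction of $\ell$.

Call $T\subset Q_L$ *thin* if no line contains more than $L^{7/8}$ of its points. The next lemma applies in particular to thin sets.

**Lemma 3** *Fix $0<h\le1/(10(d+1))$ and let $L$ be large. Suppose that $T\subset Q_L$ has at most $L^{7/8}$ points on each line whose primitive direction $u$ satisfies $|u|\le L^h$. Then*

$$\mathrm{cost}(T;x)\le CL^{1-h}\log^2L\qquad(x\in Q_L).$$

**Lemma 4** *For each $d\ge1$ there is $c>0$ with the following property. For large $L$ there are weights $\alpha:Q_L\to[0,\infty)$, with $\alpha(0)=0$ and $\|\alpha\|_2\le L^{-1/5}$, such that*

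$$T\subset Q_L,\quad\sum_{y\in T}\alpha(y)\le1\qquad\Longrightarrow\qquad\mathrm{cost}(T;0)\le L^{1-c}.$$

## 3 Two Operations on Interpolants

Fix a small $\eta>0$. Let $M_0$ be the Fourier transform of a smooth even probability density with compact support in $\frac\eta2B$. Choose $a>0$ with $[-a,a]^d\subset\frac\eta2B$, and an integer $K\ge e/a$. For $k\ge1$ put

$$M_k(y)=M_0(y)\prod_{i=1}^d\Big(\frac{\sin(ay_i/k)}{ay_i/k}\Big)^k .$$

This is a Schwartz function with spectrum in $\eta B$, and so is its product with any polynomial. Moreover $M_k(0)=1$, $|M_k|\le|M_0|\le1$, and

$$|M_k(y)|\le e^{-k}(Kk/|y|)^k\,|M_0(y)|. \tag{4}$$

In the next two lemmas $s+\eta\le1$.

**Lemma 5** *If $\mathrm{cost}(T;x)\le k$, then for every $U\subset\mathbf Z^d$,*

$$A_{s+\eta}(U\cup T;x)\le(2+Kk)^kA_s(U;x).$$

**Proof.** Multiply an interpolant for $U$ by $P\,M_k(\cdot-x)$, with $P$ as in Definition 2. By (4), this multiplier is bounded by $(2+Kk)^k$. ∎

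Thus adding a set of cost $L^{1-c}$ loses only a factor $e^{o(L)}$. The second operation assembles local interpolants into a global one.

**Lemma 6** *For each $m\ge0$ there is $k_*$ with the following property. Suppose that each $x\in U$ has an integer $k_x\ge k_*$ with $A_s(U\cap Q(x,Kk_x);x)\le e^{k_x/2}$. Then*

$$A_{s+\eta}(U;z)\le2\sup_{x\in U}e^{k_x/2}(1+|x-z|)^{-m}\qquad(z\in U).$$

**Proof.** Let $G_x$ be the extremal local interpolant at $x$, multiplied by $M_{k_x}(\cdot-x)$. Then $\|G_x\|_2\le e^{k_x/2}$ and $G_x(x)=1$. By (4),

$$|G_x(y)|\le e^{-k_x/2}|M_0(y-x)|\qquad(y\in U\setminus\{x\}).$$

The norm $\sup_x\sum_y|N_{xy}|(1+|x-y|)^m$ on matrices indexed by $U$ is submultiplicative. If $k_*$ is large, the matrix $(G_x(y))$ is within $1/2$ of the identity in this norm. It therefore has an inverse $N$ of norm at most 2, and $\sum_xN_{zx}G_x$ is the required interpolant. ∎

## 4 Interpolation at a Typical Site

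The hypothesis $p<V$ enters through a dimension count. Consider uniformly bounded random operators on $l_2(\mathbf Z^d)$ which depend on $S$ in a translation-covariant way. Put $\tau(N)=E\,N_{00}$. Stationarity gives $\tau(NN')=\tau(N'N)$.

Let $X=\Pi1_S$. Then for $t>0$,

$$\tau\big(X^*X(X^*X+t)^{-1}\big)=\tau\big(XX^*(XX^*+t)^{-1}\big)\le\min(p,V), \tag{5}$$

because the first operator is at most $1_S$ and the second is at most $\Pi$.

**Lemma 7** *If $p<s^dV$, there are $c_0,C_0>0$ with $\Pr\{A_s(S;0)\le C_0\}\ge c_0$.*

**Proof.** Apply (5) to the aperture $sB$ and let $t\to0$. The projection onto the closed range of $X$ then has trace at most $p$. The orthogonal complement of this range in $PW_s$ consists of the sequences vanishing on $S$. The projection $N$ onto that complement therefore has $E\,N_{00}\ge s^dV-p=:2c_0$.

As $N_{00}\le1$, we have $N_{00}\ge c_0$ with probability at least $c_0$. On this event $Ne_0/N_{00}$ is an interpolant of norm at most $c_0^{-1/2}$, where $e_0$ is the unit sequence at the origin. ∎

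Concentration of measure turns this positive probability into one close to 1.

**Lemma 8** *If $p<s^dV$ and $s+\eta\le1$, then for large $k$,*

$$\Pr\{A_{s+\eta}(S\cap Q_{Kk};0)>e^{k/2}\}\le\exp(-k^{2/5}/2).$$

**Proof.** Put $r=Kk$, and take the weights $\alpha$ of Lemma 4 on $Q_r$. Let $f(S)$ be the least $\alpha$-weight of $(S\cap Q_r)\setminus U$, over all $U\subset Q_r$ with $A_s(U;0)\le C_0$.

Changing the site $y$ changes $f$ by at most $\alpha(y)$. By the bounded differences inequality [20], each of the events $\pm(f-Ef)\ge t$ has probability at most $\exp(-2t^2/\|\alpha\|_2^2)$. Lemma 7 gives $\Pr\{f=0\}\ge c_0$, so that $Ef\le C\|\alpha\|_2\le1/2$. Hence

$$\Pr\{f>1\}\le\exp(-r^{2/5}/2).$$

When $f\le1$, the set $S\cap Q_r$ is covered by an admissible $U$ and a set of cost at most $r^{1-c}$. Lemma 5 then gives $A_{s+\eta}(S\cap Q_r;0)\le e^{o(r)}\le e^{k/2}$. ∎

## 5 Reduction to Lines

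Lemma 8 is too weak to give any power of $\epsilon$. It does show that the exceptional sites are few enough for Lemma 3 to apply to them, once some lines are removed. Define

$$\mathcal A_L=\max_{y,u}\ a_{s\delta}\big(\{j:\ |j|\le2L,\ y+ju\in S\}\big),$$

where $y$ ranges over $Q_L$ and $u$ over the primitive vectors with $|u|\le2L$. Note that $\mathcal A_L\ge1$.

**Theorem 3** *Let $d\ge2$, $p<s^dV$ and $s+5\eta\le1$. For large $L$, with probability at least $1-e^{-L\log L}$,*

$$A_{s+5\eta}(S\cap Q_L;0)\le e^{o(L)}\mathcal A_L .$$

**Proof.** *Step 1: there are few bad sites.* Put $k=\lceil\log^5L\rceil$ and $r=Kk$. Call $x\in Q_L$ *bad* if $A_{s+\eta}(S\cap Q(x,r);x)>e^{k/2}$, and let $T$ be the set of bad sites.

If $\#T>L(4r+1)^d$, there are $L$ bad sites whose cubes $Q(x,r)$ are disjoint. By independence and Lemma 8, this has probability at most

$$\big((2L+1)^de^{-(\log L)^2/2}\big)^L\le e^{-L\log L}.$$

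We may therefore assume that $\#T\le L^{1.01}$. Put $S_0=(S\cap Q_L)\setminus T$. Lemma 6, with $m=0$, gives

$$A_{s+2\eta}(S_0;y)\le2e^{k/2}=e^{o(L)}\qquad(y\in S_0). \tag{6}$$

*Step 2: the structure of $T$.* As long as some line contains more than $L^{7/8}$ remaining points of $T$, remove those points. This produces a family $\mathcal L$ of at most $L^{1/7}$ lines, and a thin remainder $T_0$.

Let $T_1$ be the set of sites of $Q_L$ lying on two or more lines of $\mathcal L$, so that $\#T_1\le L^{2/7}$. Put $S_1=(S\cap Q_L)\setminus(T_0\cup T_1)$. A point of $S_1$ either lies on no line of $\mathcal L$, in which case it belongs to $S_0$, or lies on exactly one.

*Step 3: interpolation on $S_1$.* For each $y\in S_1$ we construct $G_y\in PW_{s+3\eta}$ which equals 1 at $y$, vanishes on the rest of $S_1$, and has norm at most $e^{o(L)}\mathcal A_L$.

Suppose first that $y$ lies on no line of $\mathcal L$. The union of these lines has cost at most $CL^{1/7}\log L$ at $y$. So (6) and Lemma 5 give $G_y$ of norm $e^{o(L)}$, vanishing on $S_0\setminus\{y\}$ and on all the lines.

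Suppose next that $y$ lies on $\ell\in\mathcal L$, with primitive direction $u$. Let $g$ be the extremal function of type $\pi s\delta$ for the pair $(y,u)$ in the definition of $\mathcal A_L$. By the definition of $\delta$ and by convexity, the closure of $sB$ contains a point $\omega$ with $u\cdot\omega=\pi s\delta$. Consider

$$z\mapsto g\Big(\frac{(z-y)\cdot\omega}{\pi s\delta}\Big)M_0(z-y).$$

The first factor has spectrum in the segment $[-\omega,\omega]$, so this sequence belongs to $PW_{s+\eta}$. It has norm at most $C\mathcal A_L$, equals 1 at $y$, and vanishes on the rest of $S_1\cap\ell$.

The other lines of $\mathcal L$ miss $y$. By Lemma 5 we obtain $G'\in PW_{s+2\eta}$, of norm at most $e^{o(L)}\mathcal A_L$, which vanishes on them as well. Now put

$$G_y=G'-\sum_zG'(z)\,G_z,$$

where the sum runs over the points of $S_1$ lying on no line. Each of these $G_z$ has norm $e^{o(L)}$, so the factor $\mathcal A_L$ occurs only once in the norm of $G_y$.

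*Step 4: the origin.* The sequence

$$M_0(z)\Big(1-\sum_{y\in S_1\setminus\{0\}}\frac{\|z\|^2}{\|y\|^2}\,G_y(z)\Big)$$

shows that $A_{s+4\eta}(S_1;0)\le e^{o(L)}\mathcal A_L$. By Lemma 3, $T_0\cup T_1$ has cost at most $L^{1-c}$ at the origin. A last application of Lemma 5 completes the proof. ∎

## 6 Unknown Supports

We now show that ignorance of the support does not lower the exponent.

**Theorem 4** *Suppose that $s<1$ and $E\,A_s(S;0)^\beta<\infty$. If $0<\gamma\le2$ and $\gamma<\beta$, then $R(\epsilon)\le C\epsilon^\gamma$.*

**Proof.** Since $R\le p$, we may take $\epsilon$ small. Let $(\mu',\xi')$ be a conditionally independent copy of $(\mu,\xi)$ given $Y$, and let $S'$ be the support of $\mu'$. The two pairs are exchangeable, and

$$2R(\epsilon)=E(\mu_0-\mu_0')^2 .$$

For each fixed summable $G\in PW_1$ we have $\langle\mu-\mu',G\rangle=\epsilon\langle\xi'-\xi,G\rangle$ almost surely. Only finitely many $G$ will be used for each $\epsilon$.

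Take $\eta=(1-s)/2$, $k=\lceil\log(1/\epsilon)\rceil$ and $n=Kk$. Let $G=G^0M_k(\cdot-z)$ with $G^0\in PW_{s+\eta}$, and let $W\supset Q(z,n)$. By (4),

$$\Big|\sum_{y\in W}(\mu_y-\mu'_y)G(y)\Big|\le\epsilon\,\|G^0\|_2\,Z_z, \tag{7}$$

where

$$Z_z=\sum_y(|\mu_y|+|\mu'_y|+|\xi_y|+|\xi'_y|)\,|M_0(y-z)|.$$

Every moment of $Z_z$ is bounded uniformly in $z$ and $\epsilon$.

Choose $\kappa>0$ with $\beta(1-4\kappa)>\gamma$, and an integer $q\ge2\beta/\kappa$. Put $L=(2d+2)n$, so that $L\asymp\log(1/\epsilon)$. For $0\le j\le2d+1$ put $W_j=Q_{L-jn}$. Let $\mathcal E$ be the event that

$$A_s(S;z)\le\epsilon^{-1+3\kappa},\qquad A_s(S';z)\le\epsilon^{-1+3\kappa},\qquad Z_z\le\epsilon^{-\kappa}\qquad(z\in W_0).$$

By Markov's inequality, $\Pr(\mathcal E^c)\le\epsilon^{\beta(1-4\kappa)}$.

*Step 1: a missed source forces a coincidence among the amplitudes.* Let $U\subset W_j$, and let $T\subset W_{j+1}\setminus U$ be thin in $Q_L$. For $z\in T$, let $G_{U,T,z}$ be the extremal sequence for $A_{s+\eta}(U\cup T;z)$, multiplied by $M_k(\cdot-z)$. Call $(U,T)$ a *coincidence* if $T\subset S$ and

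$$\Big|\sum_{y\in W_j}\mu_y\,G_{U,T,z}(y)\Big|\le\epsilon^\kappa\qquad\text{for all }z\in T. \tag{8}$$

In the sum indexed by $z$, the amplitude $\mu_z$ has coefficient 1, and the other amplitudes on $T$ have coefficient 0. Condition on $S$ and on the amplitudes off $T$. Since the normal density is less than $1/2$, a given pair is a coincidence with probability at most $\epsilon^{\kappa\,\#T}$.

Now suppose that $\mathcal E$ occurs. Take $U=S'\cap W_j$ and any thin $T\subset(S\setminus S')\cap W_{j+1}$. Lemmas 3 and 5 give

$$A_{s+\eta}(U\cup T;z)\le e^{o(L)}\epsilon^{-1+3\kappa}.$$

Apply (7) with $W=W_j$. The terms in $\mu'$ vanish, and (8) follows. So every such pair is a coincidence.

*Step 2: successive reduction of the discrepancy.* Define

$$N_0=\#W_0,\qquad t_j=q+\lceil N_jL^{-3/4}\rceil,\qquad N_{j+1}=2\lceil L^{1/4}\rceil t_j .$$

Given $S$, consider the pairs at level $j$ with $\#(U\triangle(S\cap W_j))\le N_j$ and $\#T=t_j$. Their number is at most

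$$(\#W_0+1)^{N_j+t_j}\le\exp(Ct_jL^{3/4}\log L)\le\epsilon^{-\kappa t_j/2}.$$

The probability that one of them is a coincidence is thus at most $\epsilon^{\kappa q/2}\le\epsilon^\beta$. Remove these events from $\mathcal E$ for $0\le j\le2d$, together with their counterparts under the exchange of $\mu$ and $\mu'$. The remaining event $\mathcal E'$ has probability at least $1-C\epsilon^{\beta(1-4\kappa)}$.

The cube $Q_L$ is a union of $\lceil L^{1/4}\rceil$ thin sets. Indeed, color its sites at random with that many colors. A given line receives more than $L^{7/8}$ sites of a given color with probability at most $(3eL^{-1/8})^{L^{7/8}}$, and only polynomially many lines meet $Q_L$ twice.

We claim that on $\mathcal E'$,

$$\#((S\triangle S')\cap W_j)\le N_j\qquad(0\le j\le 2d).$$

This is trivial for $j=0$. If it holds for $j$, Step 1 shows that neither $(S\setminus S')\cap W_{j+1}$ nor $(S'\setminus S)\cap W_{j+1}$ has a thin subset of size $t_j$. The coloring then gives the claim for $j+1$.

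Since $N_{j+1}\le C(L^{1/4}+N_jL^{-1/2})$, we have $N_{2d}\le CL^{1/4}$ and $t_{2d}=q+1$. Every set of $q+1$ points is thin. So Step 1, applied at level $2d$, gives

$$\#((S'\setminus S)\cap Q_n)\le q\qquad\text{on }\mathcal E'.$$

*Step 3: the error.* By Lemma 5, on $\mathcal E'$ we have

$$A_{s+\eta}((S\cup S')\cap Q_n;0)\le CA_s(S;0),$$

with $C$ independent of $\epsilon$. Hence (7) gives $|\mu_0-\mu'_0|\le C\epsilon A_s(S;0)Z_0$ on $\mathcal E'$. Therefore

$$2R(\epsilon)\le C\epsilon^\gamma E\big[A_s(S;0)^\gamma Z_0^\gamma|\mu_0-\mu_0'|^{2-\gamma}\big]+E\big[(\mu_0-\mu_0')^2;(\mathcal E')^c\big].$$

By Hölder's inequality, both terms are $O(\epsilon^\gamma)$. ∎

## 7 Proofs for Section 1

### 7.1 Proof of Theorem 2

Let $\beta<\beta_1<\theta$. Choose $s<1$ with $p<s^dV$ and $\beta_1<\theta(p,s\delta)$, and put $\eta=(1-s)/6$. The maximum defining $\mathcal A_L$ has polynomially many terms, so Lemma 1 gives $E\mathcal A_L^{\beta_1}\le e^{o(L)}$. By Theorem 3, with $L=Kk$,

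$$\Pr\{A_{s+5\eta}(S\cap Q(x,Kk);x)>e^{k/2}\}\le e^{-\beta_1k/2+o(k)}.$$

Take $m>d/\beta$ in Lemma 6. Let $k_x$ be the least $k\ge k_*$ for which the event just displayed fails. Then $Ee^{\beta k_x/2}$ is finite and does not depend on $x$. When $0\in S$, Lemma 6 gives

$$A_1(S;0)^\beta\le2^\beta\sum_xe^{\beta k_x/2}(1+|x|)^{-m\beta}.$$

The right side has finite mean, and $A_1(S;0)$ is independent of the event $0\in S$. This proves the moment bound, and with it the upper bound on the tail.

For the lower bound, let $u$ attain the minimum in the definition of $\delta$. Apply Lemma 2 to $\{j:ju\in S\}$, and place $v_j$ at the site $ju$. We have $|u\cdot\omega|\le\pi\delta$ on $B$. So, with probability at least $t^{-\theta+o(1)}$, there is $v$ supported in $S$ with

$$v(0)=1,\qquad\|v\|_2^2\le C\log t,\qquad\|\Pi v\|_2\le1/t. \tag{9}$$

Any interpolant $G$ at the origin then satisfies $1=\langle v,G\rangle=\langle\Pi v,G\rangle\le\|G\|_2/t$. ∎

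### 7.2 Proof of Theorem 1

Let $p<V$, $0<\gamma\le2$ and $\gamma<\theta$. Choose $s<1$ with $p<s^dV$ and $\gamma<\theta(p,s\delta)$. Theorem 2, applied to the aperture $sB$, supplies the hypothesis of Theorem 4. This proves the upper bounds in (b) and (c).

For the lower bounds, reveal $S$ to the observer. The model becomes Gaussian, so the best estimate has the form $\langle\mu+\epsilon\xi,G\rangle$ with $G\in PW_1$. When $0\in S$, its conditional error is

$$\min_{G\in PW_1}\big(\|1_S(e_0-G)\|_2^2+\epsilon^2\|G\|_2^2\big)=\big\langle(1+\epsilon^{-2}X^*X)^{-1}e_0,e_0\big\rangle. \tag{10}$$

Taking expectations and using (5) gives

$$R(\epsilon)\ge p-\tau\big(X^*X(X^*X+\epsilon^2)^{-1}\big)\ge p-V,$$

which is (a).

If $v$ is supported in $S$, then $v(0)=\langle v,1_S(e_0-G)\rangle+\langle\Pi v,G\rangle$. By the Cauchy–Schwarz inequality, (10) is at least

$$\frac{v(0)^2}{\|v\|_2^2+\epsilon^{-2}\|\Pi v\|_2^2}.$$

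The choice $v=e_0$ gives the lower bound in (c). The choice (9), with $t=1/\epsilon$, gives the lower bound in (b). ∎

### 7.3 Proof of (3) and Corollary 1

The substitution $t=e^s$ gives

$$D(2)=\frac4\pi\int_1^\infty\frac{pt^2\,dt}{(1-p+pt^2)(1+t^2)},$$

and partial fractions give (3). The integrand is at most $p/(1+pt^2)$, so $\delta_*(p)<2\sqrt p$.

For $d=2$ we have $V=\pi\delta^2/4$, while the root of $\delta_*(p)=\delta$ is asymptotic to $\delta^2/4$. This proves (b).

For $d\ge3$ we have $V\le\pi\delta^3/6$. It therefore suffices to show that $\delta_*(p)<(6p/\pi)^{1/3}$ for $p<\pi/6$. The bound $2\sqrt p$ does this for $p\le0.056$. For the remaining range, both sides increase with $p$, and we use the following values.

| $p$ | 0.056 | 0.10 | 0.16 | 0.25 | 0.40 | 0.60 |
|---|---|---|---|---|---|---|
| $\delta_*(p)$ | | 0.471 | 0.560 | 0.655 | 0.763 | 0.865 |
| $(6p/\pi)^{1/3}$ | 0.475 | 0.576 | 0.674 | 0.782 | 0.914 | |

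Each value of $\delta_*$ is smaller than the cube root in the preceding column, and $0.60>\pi/6$. ∎

## 8 Proofs for Section 2

### 8.1 A conjugate-function inequality

The function $D$ arises as the constant in the following inequality.

**Lemma 9** *Let $F$ be analytic in the upper half-plane and continuous on its closure. Suppose that $\Re F\ge0$, $|\Im F|\le\pi/2$, and $\pi y\,\Re F(iy)\to m<\infty$ as $y\to\infty$. Then for $\beta>0$,*

$$\int_{-\infty}^\infty\Lambda(\beta\,\Re F(t))\,dt\le\beta D(\beta)\,m .$$

**Proof.** Let $\Psi$ be the odd function equal to $\Lambda(\beta s)$ for $s\ge0$. Let $\chi$ be a standard Cauchy variable, and put $X_r=\operatorname{arsinh}(\chi\cos r)$. For $|r|<\pi/2$, the density of $X_r$ at $t$ is $\pi^{-1}\Re\operatorname{sech}(t+ir)$. Hence

$$H(s+ir)=E\,\Psi(s+X_r)$$

is harmonic in the strip $|r|<\pi/2$ and continuous on its closure. We claim that for $s\ge0$,

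$$\Psi(s)\le H(s+ir)\le s\,E\,\Psi'(s+|X_0|). \tag{11}$$

Since $X_r$ is symmetric, the left inequality follows from $\Psi(s+t)+\Psi(s-t)\ge2\Psi(s)$ for $t\ge0$. For $t\le s$ this is convexity. For $t>s$, convexity gives $\Psi(t+s)-\Psi(t-s)\ge\Psi(2s)\ge2\Psi(s)$. The right inequality holds because $H(ir)=0$, $|X_r|\le|X_0|$, and $\Psi'$ is even and increasing on $[0,\infty)$.

If $F$ is constant, then $\Re F=0$ and there is nothing to prove. Otherwise $H\circ F$ is harmonic and nonnegative, so it dominates the Poisson integral of its boundary values. Thus

$$\int\Psi(\Re F(t))\,\frac{y^2}{t^2+y^2}\,dt\le\pi y\,H(F(iy)).$$

Let $y\to\infty$, and use (11) together with $E\Psi'(|X_0|)=\beta D(\beta)$. ∎

### 8.2 Proof of Lemma 1

Put $T=(S\cap[-L,L])\setminus\{0\}$, and fix $\delta'$ with $D(\beta)<\delta'<\delta$. Let $b=\lceil L^{1/4}\rceil$ and $\sigma=L^{1/2}$. Cover $[-L,L]$ by $O(L/b)$ disjoint half-open intervals $I$ of length $b$, and put

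$$N_I=\#(S\cap I),\qquad J(r)=\sup_{t\ge0}(tr-\Lambda(t)),\qquad\mathcal H=\sum_Ib\,J(N_I/b).$$

Then $0\le\mathcal H\le CL$. Chernoff's bound gives $\Pr\{N_I=i\}\le e^{-bJ(i/b)}$. By independence,

$$Ee^{\mathcal H}\le(b+1)^{O(L/b)}=e^{o(L)}.$$

So it suffices to prove the deterministic inequality

$$\log a_\delta(T)\le\mathcal H/\beta+o(L). \tag{12}$$

*Step 1: an obstacle problem.* Let $P_y(t)=y/(\pi(t^2+y^2))$ be the Poisson kernel. Put

$$\rho=\int_0^1P_y\,dy,\qquad\varphi=\sum_{j\in T}P_\sigma(\cdot-j).$$

The function $\rho(t)=(2\pi)^{-1}\log(1+t^{-2})$ is a probability density, and $P_1\le2\rho$. Define an increasing sequence of bounded functions by

$$w_0=0,\qquad w_{n+1}=(P_1*w_n+\varphi-\delta')_+ .$$

We claim that, uniformly in $n$ and $t_0$,

$$\pi(\rho*w_n)(t_0)\le\mathcal H/\beta+o(L). \tag{13}$$

Let $O_i=\{w_i>0\}$ and $\rho_0=\rho(\cdot-t_0)$. Put $g_n=\pi1_{O_n}\rho_0$, then $g_i=1_{O_i}(P_1*g_{i+1})$ for $i=n-1,\dots,1$, and finally $g=\sum g_i$. Repeated substitution of $w_i=1_{O_i}(P_1*w_{i-1}+\varphi-\delta')$ gives

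$$\pi(\rho*w_n)(t_0)=\int g\,(\varphi-\delta')=\sum_{j\in T}(P_\sigma*g)(j)-\delta'\int g. \tag{14}$$

Also $g\le\pi\rho_0+P_1*g$. So $P_1*g-g=\pi(\nu-\rho_0)$ for some probability density $\nu$. For $\Im\zeta\ge0$ define

$$F(\zeta)=\frac i\pi\int_0^1\!\!\int\frac{g(t)}{\zeta+i\sigma+iy-t}\,dt\,dy .$$

Then $\Re F\ge0$ and $\pi y\,\Re F(iy)\to\int g$. On the real axis, $\Re F$ equals $f=\int_0^1P_{\sigma+y}*g\,dy$. Differentiation gives

$$F'(\zeta)=\frac1\pi\int\frac{(P_1*g-g)(t)}{\zeta+i\sigma-t}\,dt=\int\frac{(\nu-\rho_0)(t)}{\zeta+i\sigma-t}\,dt .$$

Hence, up to a constant, $\Im F(\zeta)$ is the Poisson integral at $\zeta+i\sigma$ of the function $t\mapsto\pi\int_t^\infty(\nu-\rho_0)$. This function has oscillation at most $\pi$. After an imaginary constant is added to $F$, Lemma 9 applies and gives

$$\int\Lambda(\beta f)\le\beta D(\beta)\int g .$$

Since $b=o(\sigma)$, comparison of Poisson kernels shows that $(P_\sigma*g)(j)\le(1+o(1))f(t)$ whenever $|t-j|\le b$. The definition of $J$ gives $\beta rf\le J(r)+\Lambda(\beta f)$. Therefore

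$$\sum_{j\in T}(P_\sigma*g)(j)\le(1+o(1))\sum_I\int_I\frac{N_I}b\,f\le(1+o(1))\Big(\frac{\mathcal H}\beta+D(\beta)\int g\Big).$$

As $D(\beta)<\delta'$ and $\mathcal H\le CL$, this and (14) prove (13).

Let $w=\lim w_n$. It satisfies (13) and the equation $w=(P_1*w+\varphi-\delta')_+$. Because $P_1\le2\rho$, it is bounded, and hence continuous.

*Step 2: a subharmonic function.* Put

$$U(t+iy)=\pi\delta'|y|-\pi\int_{|y|}^{|y|+1}(P_r*w)(t)\,dr-\sum_{j\in T}\log|t-j+i(|y|+\sigma)| .$$

This function is continuous, even in $y$, and harmonic off the real axis. Its derivative in $y$ at $0+$ is $\pi(\delta'+w-P_1*w-\varphi)\ge0$. So $U$ is subharmonic in the plane. Moreover,

$$U(\zeta)+\sum_{j\in T}\log|\zeta-j|\le\pi\delta'|\Im\zeta| . \tag{15}$$

At the origin, (13) and the bound $\sum_{j\ne0}\frac12\log(1+\sigma^2/j^2)\le\pi\sigma$ give

$$U(0)+\sum_{j\in T}\log|j|\ge-\mathcal H/\beta-o(L). \tag{16}$$

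*Step 3: an entire function.* We use a standard fact. For every continuous subharmonic $U$ on the plane, there is an entire $\Phi$ with

$$\Phi(0)=e^{U(0)},\qquad\int_{\mathbf C}|\Phi|^2e^{-2U}(1+|\zeta|^2)^{-3}\le C,$$

where $C$ is absolute. Indeed, the Ohsawa–Takegoshi theorem [23] gives such a function on the unit disc. One multiplies it by a cutoff and corrects it by Hörmander's $\bar\partial$ estimate [14, Theorem 4.4.2], with the weight $2U+2\log|\zeta|$. This weight forces the correction to vanish at 0.

Put $G(\zeta)=\Phi(\zeta)\prod_{j\in T}(\zeta-j)$. By (15) and the mean value inequality,

$$|G(\zeta)|\le C(1+|\zeta|)^3e^{\pi\delta'|\Im\zeta|}.$$

By (16), $|G(0)|\ge e^{-\mathcal H/\beta-o(L)}$. Multiply $G/G(0)$ by $(\sin(c\zeta)/(c\zeta))^3$, where $3c=\pi(\delta-\delta')$, and take the real part on the real axis. The result is admissible in Definition 1, and proves (12). ∎

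### 8.3 Proof of Lemma 2

Put $g(t)=\log\big((1+\sqrt{1-t^2})/|t|\big)$ for $0<|t|<1$. Let $T=(S\cap(-L,L))\setminus\{0\}$ and $\Sigma_L=\sum_{j\in T}g(j/L)$.

Let $G$ have exponential type at most $\pi\delta$, be bounded by 1 on $\mathbf R$, and vanish on $T$. On the plane slit along $(-\infty,-L]$ and $[L,\infty)$ we have $\Re\sqrt{L^2-\zeta^2}\ge|\Im\zeta|$. So $G(\zeta)\exp(-\pi\delta\sqrt{L^2-\zeta^2})$ is bounded by 1 there. The function $\zeta/(L+\sqrt{L^2-\zeta^2})$ maps this domain conformally onto the unit disc. Jensen's inequality gives

$$|G(0)|\le\exp(\pi\delta L-\Sigma_L).$$

This applies to the Fourier transform of any measure of norm 1 on $[-\pi\delta,\pi\delta]$ which annihilates the functions $e^{-ij\omega}$, $j\in T$. By the Hahn–Banach theorem there is $v$, supported on $T\cup\{0\}$, with $v_0=1$ and

$$\sup_{|\omega|\le\pi\delta}\Big|\sum_jv_je^{-ij\omega}\Big|\le\exp(\pi\delta L-\Sigma_L). \tag{17}$$

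As the interval is symmetric, we may replace $v$ by its real part.

For every real $\lambda$,

$$L^{-1}\log Ee^{\lambda\Sigma_L}\to\Gamma(\lambda)=\int_{-1}^1\Lambda(\lambda g(t))\,dt .$$

The function $\Gamma$ is smooth and strictly convex. The set $\{g>s\}$ has measure $2/\cosh s$, so $\Gamma(\theta)=\pi\theta D(\theta)=\pi\delta\theta$. Since $\Gamma(0)=0$, strict convexity shows that $r=\Gamma'(\theta)-\pi\delta$ is positive. The Gärtner–Ellis theorem [9, Theorem 2.3.6] gives

$$\Pr\{\Sigma_L\ge\Gamma'(\theta)L\}=\exp\big(-(\theta\Gamma'(\theta)-\Gamma(\theta))L+o(L)\big)=e^{-\theta rL+o(L)}.$$

Take $L=\lceil r^{-1}\log t\rceil$. With probability $t^{-\theta+o(1)}$, this event occurs and $0\in S$. The right side of (17) is then at most $1/t$.

Divide $v$ by its entry of largest modulus. For some fixed $j_0$, that entry is at $j_0$ on at least a fraction $1/(2L)$ of the event. Translation by $-j_0$, which preserves the law of $S$, proves the lemma. ∎

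### 8.4 Proof of Lemma 3

It suffices to show that every nonempty $T'\subset T\setminus\{x\}$ has a subset of size at least $\#T'/4$ and cost at most $CL^{1-h}\log L$. For then $O(\log L)$ such subsets exhaust $T\setminus\{x\}$.

Consider the primes $q$ in $(2L^{1-h},4L^{1-h}]$. There are at least $cL^{1-h}/\log L$ of them. Two distinct points of $Q_L$ are congruent modulo at most one such prime. If they are congruent, the line joining them has primitive direction $|u|\le L^h$.

The number of congruent ordered pairs of distinct points of $T'$, summed over all these primes, is therefore at most $\#T'\,(3L^h)^dL^{7/8}$. Since $(d+1)h<1/8$, some prime $q$ has at most $\#T'/2$ such pairs. So $T'$ contains $n\ge\#T'/2$ points which are distinct modulo $q$.

To each of these points $y$ attach the integer vector of monomials $(y-x)^m$, $m\in\{0,\dots,q-1\}^d$. Every function on $\mathbf F_q^d$ is a combination of these monomials. Hence the $n$ vectors are independent modulo $q$, and so also over $\mathbf R$. Their lengths are at most $H=q^d(2L)^{dq}$.

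Let $\mathcal V_j$ be the greatest $j$-dimensional volume spanned by $j$ of the vectors, with $\mathcal V_0=1$. Gram determinants of independent integer vectors are positive integers, so $1\le\mathcal V_j\le H^j$. The product of the ratios $\mathcal V_j/\mathcal V_{j-1}$ over $j>n/2$ is thus at least $H^{-n/2}$. It has at least $n/2$ factors, so one of them is at least $1/H$.

For this $j$, let $T''$ be a set of $j$ points attaining $\mathcal V_j$. Each of its vectors lies at distance at least $1/H$ from the span of the others. So for $y\in T''$ there is a combination $P_y$ of the monomials, with coefficient norm at most $H$, which is 1 at $y$ and 0 on the rest of $T''$. The polynomial

$$P(z)=1-\sum_{y\in T''}\frac{\|z-x\|^2}{\|y-x\|^2}\,P_y(z)$$

equals 1 at $x$, vanishes on $T''$, and satisfies $|P(z)|\le(2+|z-x|)^{Cq\log L}$. ∎

### 8.5 Proof of Lemma 4

We use induction on $d$. For $d=1$, take $\alpha=L^{-3/4}$ off the origin. A set of weight at most 1 then has at most $L^{3/4}$ nonzero points.

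Let $d\ge2$, and let $c'$ be the constant in dimension $d-1$. Choose $h>0$ with $(d+1)h<\min(c',1/10)$. For each primitive $u$ with $|u|\le L^h$, pick a coordinate $i$ with $u_i\ne0$, and put

$$\pi_u(y)=(u_iy_j-u_jy_i)_{j\ne i}.$$

The fibers of $\pi_u$ are the lines of direction $u$. It maps $Q_L$ into the cube of radius $L'=\lceil2L^{1+h}\rceil$ in $\mathbf Z^{d-1}$. Let $\alpha'$ be the weights on that cube, with the value at the origin changed to 1. Put

$$\alpha(y)=L^{-7/8}\sum_u\alpha'(\pi_uy)\qquad(y\ne0).$$

Each fiber has at most $2L+1$ points in $Q_L$, and $\|\alpha'\|_2\le2$. Hence

$$\|\alpha\|_2\le CL^{dh-7/8+1/2}\le L^{-1/5}.$$

Let $T$ have weight at most 1. We may assume that $0\notin T$. Let $T_u$ be the set of points having more than $L^{7/8}$ preimages in $T$ under $\pi_u$. Its $\alpha'$-weight is less than 1. So $0\notin T_u$, and by induction $\mathrm{cost}(T_u;0)\le(L')^{1-c'}$. Composition with $\pi_u$ gives

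$$\mathrm{cost}(\pi_u^{-1}T_u;0)\le C(L')^{1-c'}\log L.$$

What remains of $T$, after all the sets $\pi_u^{-1}T_u$ are removed, satisfies the hypothesis of Lemma 3. Therefore

$$\mathrm{cost}(T;0)\le CL^{dh+(1+h)(1-c')}\log L+CL^{1-h}\log^2L .$$

Both exponents are less than 1. ∎

## 9 Discussion

### 9.1 The boundary cases

Theorem 1 says nothing at $p=V$. On the curve $\theta=2$ it gives $R(\epsilon)=\epsilon^{2+o(1)}$, but does not decide stability. We have not estimated the stability constant, which may be very large near either boundary.

### 9.2 Relation to other work

Several ideas in the proof have ancestors elsewhere.

- The route from recovery to mollified Lagrange interpolation is that of Donoho [10]. Lemma 7 is a stationary form of Landau's dimension count [18].
- Following a dimension count by a concentration argument resembles the proof by Kudekar et al. [16] that Reed–Muller codes achieve erasure capacity. There symmetry supplies the sharp threshold, while here Lemma 4 does.
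- The division into good and bad sites is borrowed from the multiscale analysis of Fröhlich and Spencer [12].
- The use of integer determinants and an auxiliary prime in Lemma 3 is in the spirit of Bombieri and Pila [3] and Heath-Brown [13].
- Lemma 9 belongs with the sharp conjugate-function inequalities of Davis [7] and Baernstein [1].
- The link between obstacle problems and multipliers of exponential type is due to Koosis [15]. Identity (14) is a discrete form of the duality with Jensen measures; see [6].

### 9.3 Algorithms and other apertures

The rates in Theorem 1 are attained by the posterior mean. Donoho asked whether the nonlinear methods used in practice share the stability of optimal recovery. For random lattice images, Theorem 1 supplies an exact benchmark against which to put that question.

Convexity of the aperture makes each of its one-dimensional projections an interval, which is what Lemmas 1 and 2 require. For the disconnected apertures of radio interferometry, one would first need the exponent on a line for a union of several bands. We do not know it.
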